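# Sufficiency of Pontryagin's principle for nonconvex stochastic control problems with one controlled state and hypoelliptic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems in which the control acts on the drift of a scalar state, in an environment given by an uncontrolled diffusion of any dimension. The volatility depends only on the environment, the data are bounded and regular, and there are finitely many expectation constraints at the final time. If the columns of the volatility satisfy Hörmander's condition, of any step, we prove that every Pontryagin extremal is a global minimizer of its Lagrangian. No convexity is assumed, and the control set is any compact set. Hence feasible normal extremals are global solutions and, for polyhedral control sets, the second order necessary condition holds for every Pontryagin multiplier. For analytic volatility and a uniformly bracket generating environment, Hörmander's condition is also necessary for the principle to be sufficient in all problems.

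**Key words.** Stochastic control, Pontryagin's principle, sufficient conditions, second order optimality conditions, Hörmander's condition, conservation laws.

## 1. Introduction

This paper is about the gap between Pontryagin's principle and global optimality. Our starting point is the work of Bonnans [3] on problems with uncontrolled volatility and expectation constraints on the final state. He contrasts dynamic programming, which can certify global optimality but handles such constraints with difficulty, with the variational approach, which handles them well but examines only small perturbations. We show that, when one state variable is controlled, even a very degenerate noise turns the variational conditions into a certificate of global optimality.

For the stochastic Pontryagin principle we refer to Bismut [2], Peng [25], and Yong and Zhou [28]. It is known to be sufficient under convexity in the state and control [2, 28]. Nondegenerate noise can replace convexity. See Haussmann [14] for feedback controls and, when the minimizer of the Hamiltonian is Lipschitz, the uniqueness theorems for forward-backward equations of Ma, Protter and Yong [21] and Delarue [9]. These rest on parabolic regularity. For degenerate nonconvex problems, the algorithms of [17, 27] are only shown to approach stationary points.

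Second order conditions are the usual way to discard extremals that are not optimal, see [5, 12]. Following the deterministic result of [4], Theorem 3.2 of [3] provides, for each bounded strict critical direction at a local solution, *some* Pontryagin multiplier with nonnegative curvature. Duality theory [26] provides, under a qualification condition, *some* multiplier whose Lagrangian is minimized by a global solution.

Under Hörmander's condition we obtain both properties for *every* Pontryagin multiplier, without assuming that the control is even locally optimal. Bang-bang controls, singular arcs and abnormal multipliers are allowed. For analytic noise we also identify the only obstruction, which is that a change of variable makes the controlled state deterministic. The main restrictions are that the controlled state is scalar and that the volatility depends neither on it nor on the control. To our knowledge, no sufficiency theorem of this kind has been published for controls acting outside the range of the volatility.

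The proof does not use a Lipschitz decoupling field. The costate is related to a scalar conservation law driven by the environment, a link also exploited by Carmona and Delarue [6]. Degenerate diffusion need not prevent singularities in such laws [7]. Pontryagin's principle gives only the nonconservative form of the law, which does not determine the speed of a jump (see Giga [13]). We must therefore rule out jumps that travel at a wrong speed.

To do so we maximize over paraboloids carried by the stochastic flow, an operation that commutes exactly with the noise. A symplectic argument shows that almost every paraboloid makes contact at a point where the noise crosses it, and there a jump cannot persist. Transporting test functions by the flow is an idea of Lions and Souganidis [20], and perturbing contact points comes from Jensen [16]. Lemma A.1 is a nonsmooth version of Derridj's theorem [10] on characteristic points.

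Section 2 gives the setting and section 3 the main results. Section 4 bounds the costate by a subsolution, and section 5 shows that this subsolution is conservative. The theorems are proved in section 6. The appendix contains the lemma on characteristic points.

## 2. Setting

### 2.1. Stochastic control problem

Let $W$ be a Brownian motion in $\mathbb R^d$, with its augmented filtration. The state is $y=(x,z)\in\mathbb R^N\times\mathbb R$, and $x$ is called the *environment*. Set $n:=N+1$ and $e:=(0,1)\in\mathbb R^n$. The state equation is

$$
\begin{cases}
dx=b(x)\,dt+\sum_{i=1}^d X_i(x)\,dW_i,\\
dz=f(t,u,y)\,dt+\sum_{i=1}^d c_i(x)\,dW_i,
\end{cases}\qquad y(0)=y_0. \tag{2.1}
$$

The functions $b,X_i,c_i$ are smooth, and bounded with all their derivatives. The columns of the volatility are the vector fields $\sigma_i:=(X_i,c_i)$.

Let $U_{ad}$ be a nonempty compact metric space, and $\mathcal U_{ad}$ the set of progressively measurable processes with values in it. The state associated with $u$ is $y[u]$. With $K_\Phi:=\{0\}_{\mathbb R^{n_E}}\times\mathbb R_-^{n_I}$, the problem is

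$$
\operatorname*{Min}_{u\in\mathcal U_{ad}}\ F(u):=\mathbb E\Big[\int_0^T\ell(t,u,y[u])\,dt+\varphi(y[u](T))\Big]
\quad\text{s.t.}\quad \mathbb E\Phi(y[u](T))\in K_\Phi. \tag{P}
$$

Throughout, $f,\ell,\varphi,\Phi$ are deterministic. These functions and their first and second derivatives in $y$ are bounded and continuous, and $f,\ell$ are uniformly Lipschitz in $t$.

### 2.2. Hamiltonian and Pontryagin multipliers

For $\lambda=(\nu,\Psi)\in\mathbb R_+\times(\mathbb R^{n_E}\times\mathbb R_+^{n_I})$, set

$$
H(t,u,y,p):=\nu\ell(t,u,y)+pf(t,u,y),\qquad g:=\nu\varphi+\Psi\cdot\Phi,
$$
$$
L(u,\lambda):=\nu F(u)+\Psi\cdot\mathbb E\Phi(y[u](T)).
$$

Only the last component of the costate enters Pontryagin's principle. It is the bounded solution of

$$
-dp=H_z(t,u,y[u],p)\,dt-q\cdot dW,\qquad p(T)=g_z(y[u](T)). \tag{2.2}
$$

Define the *Hamiltonian gap*

$$
\Gamma(u,\lambda):=\mathbb E\int_0^T\Big(H(t,u,y[u],p)-\min_{v\in U_{ad}}H(t,v,y[u],p)\Big)dt.
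$$

Pontryagin's principle is the condition $\Gamma(u,\lambda)=0$. For a feasible $\bar u$ with state $\bar y$, the set of Pontryagin multipliers is

$$
\Lambda_P(\bar u):=\{\lambda\ne0;\ \Psi\cdot\mathbb E\Phi(\bar y(T))=0,\ \Gamma(\bar u,\lambda)=0\}.
$$

### 2.3. Hörmander's condition

Our hypothesis on the noise is:

$$
\sigma_1,\dots,\sigma_d\text{ and their iterated Lie brackets span }\mathbb R^n\text{ at every point.} \tag{H}
$$

**Remark 2.1.** There is no restriction on the length of the brackets. Condition (H) holds for $\sigma_1=\partial_x$ and $\sigma_2=\sin^k(x)\,\partial_z$, for any $k\in\mathbb N$. It also holds in $\mathbb R^4$ for

$$
\sigma_1=\partial_{x_1},\qquad \sigma_2=\partial_{x_2}+\cos(x_1)\,\partial_{x_3}+\sin(x_1)\,\partial_z .
$$

Here brackets of length three are needed everywhere, and the environment determines the whole Brownian motion.

## 3. Optimality conditions

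### 3.1. Global minima

The main result is the following.

**Theorem 3.1.** *Let (H) hold and fix $\lambda$. If $\Gamma(\bar u,\lambda)=0$, then $\bar u$ minimizes $L(\cdot,\lambda)$ over $\mathcal U_{ad}$. More generally, if $\Gamma(u^k,\lambda)\to0$, then $L(u^k,\lambda)\to\inf_{\mathcal U_{ad}}L(\cdot,\lambda)$.*

**Theorem 3.2.** *Let (H) hold and let $\bar u$ be feasible.*

*(i) If $\Lambda_P(\bar u)$ contains a multiplier with $\nu>0$, then $\bar u$ is a global solution of (P).*

*(ii) Assume the qualification condition*

$$
0\in\operatorname{int}\big(\operatorname{conv}\{\mathbb E\Phi(y[u](T));\ u\in\mathcal U_{ad}\}-K_\Phi\big). \tag{3.1}
$$

*Then $\bar u$ is a global solution of (P) if and only if $\Lambda_P(\bar u)\neq\emptyset$.*

### 3.2. Second order conditions

In this subsection $U_{ad}$ is a compact polyhedron of $\mathbb R^m$, and $f,\ell$ have bounded continuous first and second derivatives in $(u,y)$. For a bounded progressively measurable $v$, let $\delta z$ solve $\delta\dot z=f_z\delta z+f_uv$ with $\delta z(0)=0$. All derivatives are taken along $(\bar u,\bar y)$. The quadratic form of [3] becomes

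$$
Q[\lambda](v):=\mathbb E\Big[\int_0^TD^2_{(u,z)}H\,(v,\delta z)^2\,dt+g_{zz}\,\delta z(T)^2\Big].
$$

**Theorem 3.3.** *Under these assumptions and (H), let $\bar u$ be feasible and $\lambda\in\Lambda_P(\bar u)$. Then $Q[\lambda](v)\ge0$ for every bounded progressively measurable $v$ such that, a.e., $v$ is tangent to $U_{ad}$ at $\bar u$ and $H_uv=0$.*

Every bounded critical direction, strict or not, has these properties. Indeed $H_uv\ge0$, while $\mathbb E\int_0^T H_uv\,dt=L_u(\bar u,\lambda)v\le0$. So, for the present class, the maximum over multipliers in [3, Theorem 3.2] can be replaced by an infimum.

### 3.3. Necessity of Hörmander's condition

Call the environment *uniformly bracket generating* if there are $\gamma>0$ and finitely many fields $X_I$, among the $X_i$ and their iterated brackets, such that $\sum_I|X_I(x)\cdot\pi|^2\ge\gamma|\pi|^2$ for all $x,\pi\in\mathbb R^N$. A uniformly elliptic environment is an example.

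**Theorem 3.4.** *Let the $\sigma_i$ be real analytic and the environment uniformly bracket generating. The following are equivalent.*

*(i) Condition (H) holds.*

*(ii) For all $U_{ad},f,\ell,\varphi$ as in section 2, without final constraints, every control satisfying Pontryagin's principle with $\nu=1$ is optimal.*

*(iii) There is no smooth function $\theta$ on $\mathbb R^N$ such that $c_i=X_i\cdot\nabla\theta$ for all $i$.*

**Remark 3.5.** Theorems 3.1 and 3.2 extend to several scalar states $z^j$, each with its own control, which share the environment and enter the cost and constraints additively. If each pair $(x,z^j)$ satisfies (H), one applies Theorem 3.1 to each term of the Lagrangian. We leave open the case of coupled controlled states.

## 4. An upper bound for the costate

In this section and the next, (H) holds and $\lambda$ is fixed. Set $M:=\sup|f|$ and

$$
\mathcal A\phi:=b\cdot\nabla_x\phi+\tfrac12\sum_i\sigma_i^\top D^2\phi\,\sigma_i .
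$$

This operator commutes with translations in $z$.

Let $h(t,y,p):=\min_uH(t,u,y,p)$, and let $\mathcal M(t,y,p)$ be the set of minimizers. Define

$$
G(t,y,p,\eta):=\max_{u\in\mathcal M(t,y,p)}(H_z+\eta f),\qquad f_*(t,y,p):=\min_{u\in\mathcal M(t,y,p)}f .
$$

Since $\mathcal M$ has a closed graph, $G$ is upper semicontinuous (u.s.c.) and $f_*$ is lower semicontinuous (l.s.c.). Also, $f_*$ is nonincreasing in $p$, being the right derivative of the concave function $h(t,y,\cdot)$.

For fixed $(t,x)$ and any Lipschitz curve $k\mapsto(\zeta(k),\pi(k))$, we have for a.e. $k$

$$
\frac{d}{dk}h(t,x,\zeta,\pi)=H_z\,\zeta'+f\,\pi'\qquad\text{for every }u\in\mathcal M(t,x,\zeta,\pi). \tag{4.1}
$$

Indeed, for such a $u$, the function $H-h$ along the curve has a minimum at $k$.

### 4.1. The value function

Add to (2.1) an independent noise $\sqrt{2\delta}\,dB$ in $\mathbb R^n$, and let $V^\delta$ be the value function for the running cost $\nu\ell$ and final cost $g$. We use the following classical facts [11, Ch. IV], [18]. The $V^\delta$ are bounded, Lipschitz in $(t,y)$ and semiconcave in $y$, uniformly for $\delta\le1$. They are classical solutions for $t<T$ of

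$$
V^\delta_t+\mathcal AV^\delta+\delta\Delta V^\delta+h(t,y,V^\delta_z)=0,\qquad V^\delta(T,\cdot)=g. \tag{4.2}
$$

Let $V$ be a locally uniform limit along a sequence $\delta\to0$. Semiconcavity gives:

(4.3) If $(t_\delta,y_\delta)\to(t,y)$, all limit points of $V^\delta_z(t_\delta,y_\delta)$ lie between the two one-sided $z$-derivatives of $V$ at $(t,y)$.

Hence, in the sense of distributions,

$$
V_t+\mathcal AV+h(t,y,V_z)=0. \tag{4.4}
$$

**Lemma 4.1.** *For a.e. $(t,x)$, the function $V(t,x,\cdot)$ is $C^1$. For every control $u$, with $V_z$ evaluated along $y=y[u]$,*

$$
L(u,\lambda)-V(0,y_0)=\mathbb E\int_0^T\big(H(t,u,y,V_z)-h(t,y,V_z)\big)\,dt. \tag{4.5}
$$

*Proof.* By (4.4), for a.e. $t$ the measure $\sum_i\sigma_i^\top D^2V(t,\cdot)\,\sigma_i$ has a bounded density. Fix such a $t$, and $C>0$ such that $V(t,y)-C|y|^2$ is concave. The function

$$
V^*(x,k):=\max_z\{V(t,x,z)-Cz^2-kz\}
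$$

is semiconcave in $x$, because partial maximization preserves joint concavity.

If $V(t,x,\cdot)$ has a corner at $z$, this maximum is attained at $z$ for two rationals $k_1<k_2$. Then

$$
z=\zeta(x):=\frac{V^*(x,k_1)-V^*(x,k_2)}{k_2-k_1}.
$$

So all corners lie on countably many graphs of differences of convex functions.

On such a graph, with unit normal $\mathbf n$, the measure $D^2V$ has density $[\nabla V]\otimes\mathbf n$ with respect to surface measure, where $[\nabla V]$ is the jump [1, Ch. 3]. By symmetry this density is a multiple of $\mathbf n\otimes\mathbf n$. By slicing, it is nonzero at almost every corner. Therefore $\sigma_i\cdot\mathbf n=0$ for all $i$ at almost every corner. By Lemma A.1 with $\varepsilon=0$, the corners project onto a null set of $x$. This proves the first claim.

The $X_i$ satisfy Hörmander's condition in $\mathbb R^N$, so the law of $x(t)$ has a density for $t>0$ [24, §2.3]. Thus $V_z(t,y(t))$ exists a.e. Itô's formula gives (4.5) for $V^\delta$ and the perturbed state driven by the same control. We conclude by (4.3) and dominated convergence. □

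### 4.2. Subsolutions

A u.s.c. function $w:[0,T]\times\mathbb R^n\to[-\infty,\infty)$ is called a *subsolution* if $w(T,\cdot)\le g_z$ and

$$
\phi_t+\mathcal A\phi+G(t,y,w(t,y),\phi_z)\ge0 \tag{4.6}
$$

whenever $\phi$ is smooth and $w-\phi$ has a finite local maximum at $(t,y)$ with $0<t<T$.

For later use we allow any filtered space on which $W$ is a Brownian motion. An *extremal* is a triple $(u,y,p)$ such that $(u,y)$ solves (2.1), $p$ is bounded, adapted and càdlàg, and

$$
p(t)+\int_0^tH_z\,ds\text{ is a martingale},\qquad |p(t)-g_z(y(t))|\le C\sqrt{T-t},\qquad u\in\mathcal M(t,y,p)\text{ a.e.} \tag{4.7}
$$

By (2.2), a control with zero gap defines an extremal.

**Lemma 4.2.** *For each extremal there are a bounded subsolution $w$ and a constant $K>0$ such that $w-Kz$ is nonincreasing in $z$, $w\ge V_z$ a.e., and $p(t)\le w(t,y(t))$ for all $t<T$, almost surely.*

*Proof.* (i) By (4.1), (4.2) and interior parabolic estimates, $V_z^\delta$ is a strong solution of

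$$
(\partial_t+\mathcal A+\delta\Delta)V^\delta_z+G(t,y,V_z^\delta,V^\delta_{zz})=0.
$$

By the Itô–Krylov formula [18], it is a viscosity subsolution of this equation. Its upper half-relaxed limit $w_0$ is a bounded subsolution, by stability [8, §6] and (4.3). Moreover $w_0=V_z$ wherever $V_z$ exists.

(ii) Let $\Sigma$ be the closure of the union over $t<T$ of $\{t\}\times\operatorname{supp}(y(t),p(t))$. By right continuity, the process $(t,y,p)$ stays in $\Sigma$. Set

$$
w_1(t,y):=\max\{p;\ (t,y,p)\in\Sigma\},
$$

with $\max\emptyset=-\infty$. This function is u.s.c., and $w_1(T,\cdot)\le g_z$ by (4.7).

Suppose that $w_1-\phi$ has a strict local maximum, equal to zero, at $(\hat t,\hat y)$, and that (4.6) fails there. Put $\hat p:=w_1(\hat t,\hat y)$. Then $\phi_t+\mathcal A\phi+G(t,y,p,\phi_z)<0$ on a small open set $\mathcal O=\mathcal B\times(\hat p-r,\hat p+r)$, where $\mathcal B$ is a ball centered at $(\hat t,\hat y)$. By compactness, there is $\gamma>0$ such that $p-\phi\le-\gamma$ on $(\Sigma\cap(\overline{\mathcal B}\times\mathbb R))\setminus\mathcal O$.

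At some time, with positive probability, the process lies in $\mathcal O$ and $p-\phi>-\gamma$. From then until its exit from $\mathcal O$, which occurs before $T$, the process $p-\phi$ is a submartingale by (4.7). At the exit time it is at most $-\gamma$, a contradiction. So $w_1$ is a subsolution, and so is the bounded function $w_2:=\max(w_0,w_1)$.

(iii) Let $K(t):=K_0\exp(K_0(T-t))$ with $K_0\ge1+\|g_{zz}\|_\infty$, and set

$$
w(t,y):=\max_{a\ge0}\{w_2(t,y+ae)-K(t)a\}.
$$

With $K:=K(0)$, all the required properties are clear except (4.6). Let $w-\phi$ have a local maximum at $(t,y)$, and let $a$ be a maximizer there. The case $a=0$ is immediate.

If $a>0$, then $w(t,y+a'e)\ge w(t,y)+K(t)a'$ for all $a'\le a$, so $\phi_z=K(t)$. Testing $w_2$ at $y+ae$ gives

$$
\phi_t+K'(t)a+\mathcal A\phi+G\big(t,y+ae,w+K(t)a,K(t)\big)\ge0. \tag{4.8}
$$

On $[0,a]$, the functions $\psi_u(a'):=H(t,u,y+a'e,w+K(t)a')$ satisfy $|\psi_u''|\le C(1+K(t))$, with $C$ independent of $K_0$. Let $u_0$ and $u_1$ minimize $\psi_u(0)$ and $\psi_u(a)$. Adding the two minimality inequalities and using Taylor's formula, we get

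$$
\psi_{u_1}'(a)\le\psi'_{u_0}(0)+C(1+K(t))a.
$$

So the last term in (4.8) is at most $G(t,y,w,K(t))+C(1+K(t))a$. Taking $K_0\ge2C$ gives (4.6). □

### 4.3. Linear comparison

Let $Y_{t,t'}$ be the stochastic flow of (2.1) with $f=0$. It consists of smooth diffeomorphisms [19], which commute with translations in $z$. Set

$$
\beta(t,y):=f_*(t,y,w(t,y)).
$$

This function is l.s.c., since $w$ is u.s.c. and $f_*$ is l.s.c. and nonincreasing in $p$.

**Lemma 4.3.** *There is a constant $C_0$ such that*

$$
w(t,y)\le\mathbb E\,w\big(t+s,Y_{t,t+s}(y)+\vartheta se\big)+C_0s \tag{4.9}
$$

*holds in the following two cases, where $0<t<t+s\le T$:*

*(i) $\vartheta=-M$, for all $y$ and $s$;*

*(ii) $-M-1\le\vartheta<\beta(t,\hat y)$, for all $y$ near $\hat y$ and all small $s$.*

*Proof.* At a local maximum of $w-\phi$ we have $\phi_z\le K$. Let $\theta(t,y)$ be Lipschitz with $-M-1\le\theta\le\beta$. For every minimizer of the Hamiltonian, $f\phi_z\le\theta\phi_z+(2M+1)K$. So $w$ satisfies

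$$
w_t+\mathcal Aw+\theta w_z+C\ge0
$$

in the viscosity sense, with $C$ independent of $\theta$.

A bounded u.s.c. subsolution of a linear equation with Lipschitz drift and volatility lies below the Feynman–Kac solution [11, Ch. V]. Here the u.s.c. final datum is approximated from above. Hence $w(t,y)\le\mathbb Ew(t+s,Y^\theta)+Cs$, where $Y^\theta$ is the state at time $t+s$ when $f$ is replaced by $\theta$.

The choice $\theta=-M$ gives (i). For (ii), take $\theta=\vartheta$ near $(t,\hat y)$. Then $Y^\theta=Y_{t,t+s}(y)+\vartheta se$ outside an event of probability $o(s)$, uniformly for $y$ near $\hat y$. □

## 5. The conservation law

Let $w$ be given by Lemma 4.2, and set $\mu:=w_t+\mathcal Aw$, a distribution on $(0,T)\times\mathbb R^n$.

**Proposition 5.1.** *We have $\mu+\partial_z[h(t,y,w)]\ge0$ in the sense of distributions.*

For fixed $(t,x)$, the function $w$ is left continuous in $z$, with locally bounded variation. Write its derivative as $Dw=w'\,dz+D^sw$, where $D^sw\le0$ is singular. The same symbols denote these measures integrated against $dt\,dx$. Let $\bar f$ be the mean of $f_*(t,y,\cdot)$ over $[w(z+),w(z)]$ at a jump, and $\bar f:=\beta$ elsewhere.

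Set $\kappa:=K+1$ and $\zeta(k):=\max\{z;\ w(z)-\kappa z\ge k\}$. The Lipschitz curve $(\zeta(k),k+\kappa\zeta(k))$ runs along the graph of $w$ with its jumps filled in. The image of $dk$ under $\zeta$ is $\kappa\,dz-Dw$, and its singular part comes from the set $\{\zeta'=0\}$. Therefore (4.1) gives the chain rule

$$
\partial_z[h(t,y,w)]=G(t,y,w,w')\,dt\,dy+\bar f\,D^sw. \tag{5.1}
$$

We treat the two terms separately.

### 5.1. The absolutely continuous part

**Lemma 5.2.** *We have $\mu\ge-G(t,y,w,w')\,dt\,dy-M|D^sw|$. In particular, $\mu$ is a Radon measure.*

*Proof.* Let $w^\varepsilon(t,y):=\max_a\{w(t,y+ae)-a^2/(2\varepsilon)\}$. This function is Lipschitz and semiconvex in $z$, with $w_z^\varepsilon\le K$. By translation invariance, it satisfies (4.6) with $G$ replaced by

$$
G^\varepsilon(t,y,p,\eta):=G(t,y+\varepsilon\eta e,\ p+\varepsilon\eta^2/2,\ \eta).
$$

As in Ishii [15], take a second sup-convolution $w^{\varepsilon,\delta}$, in all variables and with parameter $\delta$. Let $(t',y')$ be a maximizer for the point $(t,y)$. By the theorem on sums [8, Theorem 3.2], a.e. on any compact set and for small $\delta$,

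$$
(\partial_t+\mathcal A)w^{\varepsilon,\delta}+G^\varepsilon\big(t',y',w^\varepsilon(t',y'),w_z^{\varepsilon,\delta}\big)\ge-C\,|(t,y)-(t',y')|^2/\delta .
$$

Since $w^{\varepsilon,\delta}$ is semiconvex, this also holds in the sense of distributions.

Let $\delta\to0$. The right side is bounded and tends to zero pointwise, and $w^\varepsilon(t',y')\to w^\varepsilon(t,y)$. The $w^{\varepsilon,\delta}$ decrease to $w^\varepsilon$ and are uniformly Lipschitz and semiconvex in $z$, so their $z$-derivatives converge boundedly a.e. Fatou's lemma gives

$$
(\partial_t+\mathcal A)w^\varepsilon+G\big(t,x,z^\varepsilon,w(t,x,z^\varepsilon),w_z^\varepsilon\big)\ge0,\qquad z^\varepsilon:=z+\varepsilon w_z^\varepsilon. \tag{5.2}
$$

Now fix $(t,x)$ and let $\varepsilon\to0$ along a sequence. Then $z^\varepsilon\to z$, and $w_z^\varepsilon\to w'$ a.e., because $w$ is differentiable a.e. in $z$. The bound $(w_z^\varepsilon-w')^+\le K-w'$ shows that this positive part tends to zero in $L^1_{loc}$. Since $w^\varepsilon_z\,dz$ converges weakly to $Dw$, it follows that $|w^\varepsilon_z-w'|\,dz$ converges weakly to $|D^sw|$.

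The last term of (5.2) is at most

$$
G\big(t,x,z^\varepsilon,w(t,x,z^\varepsilon),w'\big)+M|w_z^\varepsilon-w'|.
$$

We conclude by upper semicontinuity and Fatou's lemma, first in $z$ and then in $(t,x)$. The second step is allowed because the local variations in $z$ are uniformly bounded. □

### 5.2. The singular part

This is the core of the proof. On the jump set, the next lemma is a one-sided Rankine–Hugoniot condition.

**Lemma 5.3.** *There is a constant $C$ such that $\mu\ge-\bar f\,Dw-C\,dt\,dy$.*

*Proof.* (i) *Maximization over transported paraboloids.* Fix $0<t_0<t_1<T$. Write $Y_t:=Y_{t_0,t}$ and

$$
\tilde w_t(y):=w(t,Y_t(y))-\kappa z .
$$

This function is strictly decreasing in $z$. For $\xi\in\mathbb R^N$ and $\varepsilon\in\{1,1/2,1/3,\dots\}$, set

$$
\rho(y):=z-\frac{|x-\xi|^2}{2\varepsilon},\qquad R_t(a):=\max\{\tilde w_t(y);\ \rho(y)=a\}.
$$

The maximizers are called *contact points*, and satisfy $|x-\xi|\le C\sqrt\varepsilon$. The function $R_t(a)$ is u.s.c. in $(t,a)$ and decreasing in $a$, and $|R_t(a)+\kappa a|\le\|w\|_\infty$. Its inverse is

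$$
Z_t(k):=\max\{a;\ R_t(a)\ge k\}=\max\{\rho(y);\ \tilde w_t(y)\ge k\}. \tag{5.3}
$$

Let $\mathbb E_t$ denote integration over the increments of $W$ after time $t$. We apply Lemma 4.3(i) at the image under $Y_t$ of a contact point. Since $Y_{t+s}=Y_{t,t+s}\circ Y_t$, we get

$$
R_t(a)\le\mathbb E_tR_{t+s}(a-Ms)+C_1s,\qquad C_1:=C_0+\kappa(M+1). \tag{5.4}
$$

Together with upper semicontinuity, this shows that

$$
\mathbb E_tR_{t+s}(a)\to R_t(a)\quad\text{as }s\downarrow0,\text{ at every continuity point of }R_t. \tag{5.5}
$$

Fix a nonnegative $\chi\in C_c^\infty(\mathbb R)$. Set

$$
I_t:=\int\chi R_t\,da,\qquad \mathcal D_t:=\liminf_{s\downarrow0}\frac{\mathbb E_tI_{t+s}-I_t}{s},
$$

the limit being taken along a fixed sequence. By (5.4) these quotients are bounded below by a constant, and by (5.5) the function $t\mapsto\mathbb EI_t$ is right continuous. Fatou's lemma gives

$$
\mathbb E\int_{t_0}^{t_1}\mathcal D_t\,dt\le\mathbb EI_{t_1}-I_{t_0}<\infty. \tag{5.6}
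$$

(ii) *For a.e. $(\xi,t,\omega)$, the function $R_t$ is continuous.* Fix $(t,\omega)$ and a rational $k$. By (5.3), $Z_t(k)$ is a semiconvex function of $\xi$. Where it is differentiable, the maximizer $y^*=(x^*,z^*)$ in (5.3) satisfies

$$
x^*=\xi+\varepsilon\nabla_\xi Z_t(k),\qquad\nabla\rho(y^*)=(-\nabla_\xi Z_t(k),1).
$$

The pullbacks of the $\sigma_i$ by $Y_t$ are independent of $z$ and satisfy (H). Set $\rho_t:=\rho\circ Y_t^{-1}$ and $\hat y:=Y_t(y^*)$. Lemma A.1 shows that, for a.e. $\xi$ and every rational $k$,

$$
\sigma_i(\hat y)\cdot\nabla\rho_t(\hat y)\ne0\quad\text{for some }i. \tag{5.7}
$$

Take such a $\xi$, and suppose that $R_t$ jumps at a point $a$ with $\chi(a)>0$. Choose a rational $k$ with $R_t(a+)<k<R_t(a)$. Then $Z_t(k)=a$, so $\rho_t(\hat y)=a$ and $\tilde w_t(y^*)\ge k$.

Consider the random point $\hat Y_s:=Y_{t,t+s}(\hat y)-Mse$. By Lemma 4.3(i) and upper semicontinuity, $w(t+s,\hat Y_s)\to w(t,\hat y)$ in probability. Also, $(\hat Y_s-\hat y)/\sqrt s$ converges in law to $\sum_i\sigma_i(\hat y)\mathcal N_i$, where the $\mathcal N_i$ are independent standard Gaussian variables.

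Fix $r>0$. By (5.7), we can choose among the values of $\hat Y_s$ points $y_s$, which do not depend on the future noise, such that for small $s$

$$
|y_s-\hat y|=O(\sqrt s),\qquad w(t+s,y_s)\to w(t,\hat y),\qquad \rho_t(y_s)\ge a+(r+1)\sqrt s .
$$

Now $\rho_{t+s}(y_s)=\rho_t(Y_{t,t+s}^{-1}(y_s))$ and $\mathbb E_t|Y^{-1}_{t,t+s}(y_s)-y_s|\le C\sqrt s$. So $\rho_{t+s}(y_s)\ge a+\sqrt s$ with conditional probability at least $1-C'/r-o(1)$, where $C'$ does not depend on $r$. On this event,

$$
R_{t+s}(a+\sqrt s)\ge R_{t+s}(\rho_{t+s}(y_s))\ge\tilde w_{t+s}\big(Y_{t+s}^{-1}(y_s)\big).
$$

The right side converges in probability to $\tilde w_t(y^*)\ge k$. Letting $r\to\infty$, we obtain

$$
\liminf_{s\downarrow0}\ \mathbb E_tR_{t+s}(a+\sqrt s)\ge k .
$$

We use this bound on $(a,a+\sqrt s)$ and (5.4) elsewhere. This gives

$$
\mathbb E_tI_{t+s}-I_t\ge\big(k-R_t(a+)-o(1)\big)\chi(a)\sqrt s-Cs,
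$$

so $\mathcal D_t=+\infty$. By (5.6), this happens only on a null set of $(\xi,t,\omega)$. Taking countably many functions $\chi$ proves the claim.

(iii) *A lower bound for $\mathcal D_t$ when $R_t$ is continuous.* In this case the contact points with $a\in\operatorname{supp}\chi$ form a compact set. Let $\Theta_t(a)$ be the minimum of $\beta(t,Y_t(y))$ over the contact points $y$ for $a$. This function is l.s.c.

Take a smooth function $\vartheta$ with $-M-1<\vartheta<\Theta_t$ on $\operatorname{supp}\chi$. Near each contact point, apply Lemma 4.3(ii) with a constant slightly larger than $\vartheta(a)$. By compactness and the monotonicity of $R_{t+s}$, for small $s$,

$$
R_t(a)\le\mathbb E_tR_{t+s}(a+\vartheta(a)s)+C_1s\qquad\text{for all }a\in\operatorname{supp}\chi .
$$

Multiply by $\chi$, integrate and change variables:

$$
\mathbb E_tI_{t+s}-I_t\ge s\int(\chi\vartheta)'\,\mathbb E_tR_{t+s}\,da-C_1s\int\chi\,da-O(s^2).
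$$

By (5.5), the first integral tends to $\int(\chi\vartheta)'R_t\,da=\int(\chi\vartheta)(Z_t(k))\,dk$. Letting $\vartheta$ increase to $\Theta_t$ gives

$$
\mathcal D_t\ge\int(\chi\Theta_t)(Z_t(k))\,dk-C_1\int\chi\,da. \tag{5.8}
$$

(iv) *The limit $\varepsilon\to0$.* For a.e. $\xi$ and every $\varepsilon$, we may insert (5.8) into (5.6). By upper semicontinuity and monotonicity, $R_t(a)\to\tilde w_t(\xi,a)$.

Set $\zeta_t(k):=\max\{z;\ \tilde w_t(\xi,z)\ge k\}$. Let $y_\varepsilon=(x_\varepsilon,z_\varepsilon)$ be a contact point realizing $\Theta_t(Z_t(k))$. Since $R_t$ is continuous, $\tilde w_t(y_\varepsilon)$ is exactly $k$. Hence

$$
\Theta_t(Z_t(k))=f_*\big(t,Y_t(y_\varepsilon),k+\kappa z_\varepsilon\big).
$$

We have $x_\varepsilon\to\xi$ and $z_\varepsilon\ge Z_t(k)\ge\zeta_t(k)$, while $\limsup z_\varepsilon\le\zeta_t(k)$ by upper semicontinuity. Since $f_*$ is l.s.c., the lower limit of the first integral in (5.8) is at least

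$$
\int\chi(\zeta_t(k))\,f_*\big(t,Y_t(\xi,\zeta_t(k)),k+\kappa\zeta_t(k)\big)\,dk .
$$

By the parametrization used for (5.1), this is the integral of $\chi$ against $\bar f\,(\kappa\,dz-Dw)$ on the vertical line $z\mapsto Y_t(\xi,z)$.

Set $\mathfrak m:=-\bar f\,Dw-(C_1+\kappa M)\,dz$, and let $\mathfrak m_t^\xi$ be this measure read on that line. By Fatou's lemma, for a.e. $\xi$,

$$
\mathbb E\int\chi(z)\big[w(t_1,Y_{t_1}(\xi,z))-w(t_0,\xi,z)\big]dz\ \ge\ \mathbb E\int_{t_0}^{t_1}\!\!\int\chi\,d\mathfrak m_t^\xi\,dt. \tag{5.9}
$$

(v) *Return to fixed coordinates.* Take $t_1=t_0+s$. Multiply (5.9) by a nonnegative $\psi(t_0,\xi)\in C_c^\infty$ and integrate. With $\phi^0:=\psi\chi$, we get

$$
\int(\phi^s-\phi^0)\,w\,dt\,dy\ \ge\ \int_0^s\!\!\int\phi^{s'}\,d\mathfrak m\,dt\,dx\,ds'.
$$

Here $\phi^s(t,\cdot)$ is the density obtained from $\phi^0(t-s,\cdot)$ by the forward equation of $\mathcal A$ after time $s$. It is smooth and rapidly decreasing, and $\partial_s\phi^s=(-\partial_t+\mathcal A^*)\phi^s$.

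Dividing by $s$ and letting $s\to0$ gives the inequality of the lemma, tested against $\psi\chi$. Both sides are Radon measures, so these test functions suffice. □

*Proof of Proposition 5.1.* By Fubini's theorem, $D^sw$ is singular with respect to $dt\,dy$. By Lemma 5.2, the absolutely continuous part of $\mu$ has density at least $-G(t,y,w,w')$. By Lemma 5.3, its singular part is at least $-\bar fD^sw$. We conclude with (5.1). □

## 6. Proofs of the main results

### 6.1. Proof of Theorem 3.1

Let $(u,y,p)$ be an extremal, and let $w$ be given by Lemma 4.2. Differentiate (4.4) in $z$ and subtract it from the inequality of Proposition 5.1:

$$
(\partial_t+\mathcal A)(w-V_z)+\partial_z\big[h(t,y,w)-h(t,y,V_z)\big]\ge0.
$$

We have $w-V_z\ge0$, and the bracket is at most $M(w-V_z)$ in absolute value. So the nonnegative function

$$
m(t):=\int(w-V_z)(t,y)\exp\big(-\sqrt{1+|y|^2}\big)\,dy
$$

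satisfies $m'+Cm\ge0$ in the sense of distributions. As $t\to T$, semiconcavity gives $V_z\to g_z$, and upper semicontinuity gives $\limsup w\le g_z$. Hence $m(t)\to0$, and so $m=0$ a.e.

For a.e. $(t,x)$, the left continuous function $w(t,x,\cdot)$ is thus equal a.e. to $V_z(t,x,\cdot)$, which is continuous by Lemma 4.1. They are therefore equal everywhere. Since $x(t)$ has a density, $p(t)\le V_z(t,y(t))$ a.e.

The change of variable $z\mapsto-z$ preserves all the hypotheses and gives the opposite inequality. Therefore

$$
p(t)=V_z(t,y(t))\quad\text{a.e.}
$$

By (4.7), the integrand in (4.5) vanishes. So the extremal has value $V(0,y_0)$, which by (4.5) is a lower bound for $L(\cdot,\lambda)$. This proves the first statement.

Now let $\Gamma(u^k,\lambda)\to0$, with states $y^k$ and costates $p^k$. The laws of $(W,y^k)$ are tight for uniform convergence, and the measures $\delta_{u^k(t)}\,dt$ lie in a compact set. Each $p^k$ is the sum of a bounded martingale and a Lipschitz process, with uniform bounds. By Meyer and Zheng [22], their laws are tight on càdlàg paths for convergence in measure. Along a subsequence, all these laws converge jointly, and so do their finite dimensional marginals on a set of times of full measure.

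In the limit we obtain $(W,y,p)$ and a control $u$ with values in the compact set $\mathcal P(U_{ad})$ of probability measures. Extend $f$ and $\ell$ linearly to this set, which leaves $h$ and $V$ unchanged.

The $p^k$ converge in the strong $L^1(0,T)$ topology, so the time integrals of $f$, $\ell$, $H_z$ and $H-h$ pass to the limit. The processes $x$ and $\int c_i(x)\,dW_i$ are fixed functionals of $W$. Hence, in the usual augmentation of the filtration generated by the limit, $W$ is a Brownian motion and (2.1) and (4.7) hold.

The limit is thus an extremal, and its value is $V(0,y_0)$. As this applies to every subsequence, $L(u^k,\lambda)\to V(0,y_0)$, which must then be the infimum. □

### 6.2. Proof of Theorems 3.2 and 3.3

Let $\lambda\in\Lambda_P(\bar u)$. For every feasible $u$, Theorem 3.1 gives

$$
\nu F(u)\ge L(u,\lambda)\ge L(\bar u,\lambda)=\nu F(\bar u).
$$

This proves Theorem 3.2(i).

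If $\nu=0$, Theorem 3.1 gives $\Psi\cdot\mathbb E\Phi(y[u](T))\ge0$ for all $u\in\mathcal U_{ad}$. The linear form $\Psi$ is then nonnegative on the set in (3.1), so $\Psi=0$, which is excluded. Under (3.1), every multiplier therefore has $\nu>0$, and $\Lambda_P(\bar u)\neq\emptyset$ implies optimality. Conversely, every solution has a Pontryagin multiplier, by the stochastic Pontryagin principle with final constraints ([25], [3, Theorem 2.8]). This proves (ii).

For Theorem 3.3, let $v^j:=v$ where $\bar u+v/j\in U_{ad}$, and $v^j:=0$ elsewhere. Since $U_{ad}$ is a polyhedron, $v^j\to v$ boundedly a.e. For $0<s\le1/j$, let $u:=\bar u+sv^j$, with state $y$. Itô's formula for $p\,(z-\bar z)$ gives

$$
\begin{aligned}
L(u,\lambda)-L(\bar u,\lambda)={}&\mathbb E\int_0^T\big[H(t,u,y,p)-H(t,\bar u,\bar y,p)-H_z\,(z-\bar z)\big]dt\\
&+\mathbb E\big[g(y)-g(\bar y)-g_z\,(z-\bar z)\big](T).
\end{aligned}
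$$

Since $H_uv^j=0$, this equals $\frac12s^2Q[\lambda](v^j)+o(s^2)$. It is nonnegative by Theorem 3.1, so $Q[\lambda](v^j)\ge0$. We conclude by dominated convergence. □

### 6.3. Proof of Theorem 3.4

Theorem 3.1 shows that (i) implies (ii).

Suppose that (iii) fails, with a function $\theta$. The $\sigma_i$ are tangent to the level sets of $z-\theta(x)$, and so are their brackets. Uniform bracket generation then shows that $\nabla\theta$ is bounded with all its derivatives. Normalize $\theta$ so that $z-\theta(x)$ vanishes at $y_0$, and take

$$
U_{ad}=[-1,1],\qquad f=u+\mathcal A\theta,\qquad\ell=0,\qquad\varphi(y)=\psi(z-\theta(x)).
$$

Here $\psi\in C_c^\infty(\mathbb R)$ satisfies $\psi'(0)=0$ and $\psi(T)<\psi(0)$. Then $d(z-\theta(x))=u\,dt$. The control $u=0$ has $p=0$, so it satisfies Pontryagin's principle. The control $u=1$ has a smaller cost, so (ii) fails.

Finally, suppose that (H) fails at some point. The span of the $\sigma_i$ and their brackets projects onto $\mathbb R^N$, so it has dimension $N$ there. For analytic fields this dimension is constant along orbits (Nagano [23]). By Chow's theorem, each orbit projects onto all of $\mathbb R^N$. The span does not depend on $z$, so it has dimension $N$ everywhere.

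The span is therefore the kernel of $dz-\alpha$, for a smooth one-form $\alpha$ on $\mathbb R^N$. It is involutive, so $\alpha$ is closed and $\alpha=d\theta$ for some $\theta$. Then $c_i=X_i\cdot\nabla\theta$, and (iii) fails. □

## Appendix A. Characteristic points

**Lemma A.1.** *Let $S_1,\dots,S_d$ be smooth vector fields on $\mathbb R^N\times\mathbb R$, independent of $z$ and satisfying (H). Let $\zeta$ be a difference of finite convex functions on $\mathbb R^N$, and let $\varepsilon\ge0$. Then for a.e. $\xi\in\mathbb R^N$ there is an index $i$ such that*

$$
S_i\big(\xi+\varepsilon\nabla\zeta(\xi)\big)\cdot\big(-\nabla\zeta(\xi),1\big)\ne0 .
$$

*Proof.* To a field $S$ independent of $z$, associate the function $\hat S(x,\pi):=S(x)\cdot(\pi,1)$ on $\mathbb R^{2N}$. The Poisson bracket of two such functions is

$$
\{\hat S,\hat S'\}:=\hat S_\pi\cdot\hat S'_x-\hat S'_\pi\cdot\hat S_x=\widehat{[S,S']}.
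$$

Set $\gamma(\xi):=(\xi+\varepsilon\nabla\zeta(\xi),-\nabla\zeta(\xi))$. By Alexandrov's theorem, $\gamma$ is a.e. differentiable relative to its domain. Its differential is $v\mapsto(v+\varepsilon Bv,-Bv)$, with $B$ symmetric. This map is injective, and the symplectic form vanishes on its range. The range is therefore a Lagrangian subspace, that is, it equals its own symplectic orthogonal.

Suppose that $\hat S\circ\gamma$ and $\hat S'\circ\gamma$ vanish a.e. on a measurable set $E$. At a.e. density point of $E$, the differentials of $\hat S$ and $\hat S'$ vanish on this subspace. Their Hamiltonian vector fields then belong to it, so $\{\hat S,\hat S'\}\circ\gamma=0$ a.e. on $E$.

Take for $E$ the set where the conclusion fails. By induction, $\hat S\circ\gamma=0$ a.e. on $E$ for each of the countably many iterated brackets $S$ of the $S_i$. By (H), these brackets cannot all be orthogonal to the nonzero vector $(-\nabla\zeta(\xi),1)$. Hence $E$ is negligible. □
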